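\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks]{hyperref}
\usepackage{cite}

\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbbm{1}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Nearest Neighbor Entropy Estimation for Oversampled Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many time series are rapid recordings of a continuous motion. When their entropy is estimated by the $k$-nearest neighbor (Kozachenko-Leonenko) method, it is standard to discard neighbors that are close in time, a device known as the Theiler window. We determine the behavior of the estimator, with and without the window, for $N$ observations at spacing $\Delta$ of $d\ge3$ coordinates of a stationary diffusion on a torus. There is a phase transition in $\lambda=N\Delta^{d/2}$. When $\lambda\to\infty$, dependence adds the bias $-K/\lambda$, where $K$ is explicit and depends on neither the drift nor $k$. The window does not reduce this bias: it reverses its sign. At finite $\lambda$ the limits are given by random interlacements. When $\lambda\to0$ both estimators diverge, and the finite part of the windowed one contains $d/(d-2)$ times the entropy. We also find the sampling rates at which the estimator obeys the oracle central limit theorem. Finally, we show that replacing volume by capacity removes the transition and, in high dimensions, improves the rate of convergence.
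\end{abstract}

\begin{IEEEkeywords}
Entropy estimation, nearest neighbors, diffusion processes, Theiler window, capacity, random interlacements
\end{IEEEkeywords}

\section{Introduction}
\label{SEC:Intro}
The differential entropy of a random variable with density $f$ is $H=-\int f\log f$. In time series analysis it is of interest mainly through the mutual information
\begin{equation}
\label{EQ:MI}
I(U_1,U_2)=H(U_1)+H(U_2)-H(U_1,U_2),
\end{equation}
which is used to detect coupling between signals. If $f$ were known, $d$-dimensional observations $X_1,\dots,X_N$ would yield the oracle estimate
$$H_N^*=-\frac1N\sum_{i=1}^N\log f(X_i).$$
The Kozachenko-Leonenko estimator \cite{KL} imitates $H_N^*$ without knowledge of $f$. Let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbor, $\nu_d$ the volume of the Euclidean unit ball, and $\Psi$ the digamma function. The estimator is
\begin{equation}
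\label{EQ:KL}
\hat H=\frac1N\sum_{i=1}^N\log\big(N\nu_d\rho_i^d\big)-\Psi(k).
\end{equation}

For independent data, the consistency, bias and fluctuations of \eqref{EQ:KL} are well understood \cite{DF,BSY,DG}. Young and Dunson \cite{YD} extended the underlying Poisson approximation to stationary series under a $\psi$-type mixing condition, and obtained a polynomial bound on the bias. More recently, Gao, Hou and Lin \cite{GHL} bounded nearest neighbor radii at a fixed query point under dependent sampling.

A series can be lengthened by recording for longer or by sampling faster. The theory in \cite{YD} addresses only the first, since its mixing constant blows up as the sampling interval shrinks. Under fast sampling, the nearest neighbors of $X_i$ tend to be $X_{i-1}$ and $X_{i+1}$. The customary remedy, introduced by Theiler \cite{Theiler} for dimension estimates and available in standard software \cite{Lizier}, is to ignore all neighbors within some time $w$ of the query. To our knowledge, it has not been determined when oversampling harms \eqref{EQ:KL}, or whether the window repairs the harm.

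We answer both questions for diffusions with additive noise on a torus. This is the natural state space for oscillator phases and for the torsion angles of molecules \cite{Hnizdo}. The dynamics need not be reversible, and some coordinates may be hidden. The window fails because it removes only the passage of the trajectory on which the query lies. Every other passage near the query also leaves a cluster of points. The chance that some cluster reaches a small ball is governed by the capacity of the ball, whereas \eqref{EQ:KL} uses its volume.

Several ingredients have precedents. The local picture of a random walk on a large torus is Sznitman's random interlacement \cite{Sznitman,Windisch}. The role of capacity in hitting small sets is classical \cite{Spitzer,Getoor,Aldous}, and the holes left by Brownian motion on a torus are studied in \cite{GdH}. The recursion behind Lemma \ref{LEM:Local} is in the spirit of \cite{HSV}. For estimating the invariant \emph{density} of a diffusion, a gain of two dimensions and thresholds in the sampling rate were found in \cite{DR,AG}. The reversal of sign in Theorem \ref{THM:Weak} resembles the opposite biases of fitted and cross-validated log-likelihoods \cite{Stone}.

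Section \ref{SEC:Theory} sets out the model and assumptions. Section \ref{SEC:Results} states the theorems and derives them from five lemmas, which are proved in the Appendix. Section \ref{SEC:Example} applies the results to the mutual information of coupled oscillators.

\section{Theory}
\label{SEC:Theory}
\subsection{Formulation, Definitions, and Notation}
Let $\xi$ be the stationary solution of
$$d\xi(t)=b(\xi(t))\,dt+\sigma\,dW(t)$$
on $\mathbb{R}^D/\mathbb{Z}^D$, where $W$ is a standard Brownian motion. Let $X(t)$ consist of the first $d\le D$ coordinates of $\xi(t)$, and let $a$ be the corresponding $d\times d$ block of $\sigma\sigma^\top$. The densities of $\xi(0)$ and $X(0)$ are $\bar f$ and $f$, and $H$ is the entropy of $f$. We observe $X_j=X(j\Delta)$ for $1\le j\le N$, and set
$$T=N\Delta,\qquad \lambda=N\Delta^{d/2}.$$
Distances on the torus are Euclidean, and $B(x,r)$ is the closed ball. Unless stated otherwise, $d\ge3$.

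We write $\hat H^-$ for the ordinary estimator \eqref{EQ:KL}. We write $\hat H^+$ for the windowed estimator, in which only observations with $|j-i|\Delta>w$ are admitted as neighbors of $X_i$. In either case $M_i(r)$ is the number of admitted observations in $B(X_i,r)$, so $\rho_i>r$ exactly when $M_i(r)<k$. Let
$$Q(y)=P\big(\mathrm{Pois}(y)<k\big).$$

Let $(S_j)_{j\in\mathbb{Z}}$ be a two-sided random walk in $\mathbb{R}^d$ with $S_0=0$ and $\mc N(0,a)$ steps. For $|1-z|\le1$, and with $0^0=1$, put
$$\cp_z(s)=z\int_{\|y\|\le s}E\big[(1-z)^{\#\{j\ge1:\ \|y+S_j\|\le s\}}\big]\,dy.$$
Then $\cp(s)=\cp_1(s)$ is the capacity of a ball for this walk. On the scale of the data it becomes
$$c_\Delta(r)=\Delta^{d/2}\cp(r/\sqrt\Delta).$$
We also need its continuous counterpart. Let $\mc W_s(\tau)$ be the mean volume of the $s$-neighborhood of a Brownian path with covariance $a$ and duration $\tau$. By \cite{Spitzer,Getoor},
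\begin{equation}
\label{EQ:Spitzer}
\mc W_s(\tau)/\tau\to\mc C s^{d-2}\qquad(\tau\to\infty),
\end{equation}
where $\mc C>0$ is the Newtonian capacity of the unit ball for that motion. If $a=\sigma_0^2I$, then $\mc C=\sigma_0^2d(d-2)\nu_d/2$.

Positive constants $c,C$ may change between occurrences. They do not depend on $N$, $\Delta$, the index $i$ or the location $x$.

\subsection{Assumptions}
The following hold throughout, and all limits are taken as $T\to\infty$.
\begin{itemize}
\item[A1] (Regularity) The drift $b$ is smooth, and $\sigma$ is a constant invertible matrix.
\item[A2] (Sampling) For some fixed $\delta>0$, $T^{1+\delta}\le N\le T^{1/\delta}$.
\item[A3] (Neighbors) The integer $k$ is fixed, and $1\le w\le T^{1/3}$.
\end{itemize}
Under (A1), $\bar f$ and $f$ are smooth and positive. Let $p_t$ be the density of $X(t)$ given $\xi(0)$. We use three standard facts, each uniform in $\xi(0)$:
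\begin{align}
&p_t\le C\max(1,t^{-d/2}), \label{EQ:F1}\\
&t^{d/2}p_t(y)\to\det(2\pi a)^{-1/2}\quad\text{as } t\to0 \text{ with } \|y-X(0)\|=o(\sqrt t), \label{EQ:F2}\\
&\xi(t)\text{ has conditional density }\bar f\cdot\big(1+O(e^{-ct})\big)\quad\text{for }t\ge1/4. \label{EQ:F3}
\end{align}
For $t\le1$, the parametrix construction \cite[Ch.~1]{Friedman} expresses the transition density of $\xi$ as that of $\sigma W$ plus an error bounded by $C\sqrt t$ times a wider Gaussian kernel. Integrating out the hidden coordinates gives \eqref{EQ:F1} and \eqref{EQ:F2}. Doeblin's theorem gives \eqref{EQ:F3}. The time reversal of $\xi$ satisfies (A1) with the same $\sigma$, so every estimate also holds backward in time.

\subsubsection{Comparison with the Independent Case}
For independent data, $M_i(r)$ is nearly Poisson with mean $N\nu_dr^df(X_i)$, and $\rho_i$ is of order $N^{-1/d}$. Consecutive observations of a diffusion are about $\sqrt\Delta$ apart. The ratio of these two lengths is $\lambda^{1/d}$, so small $\lambda$ means heavy oversampling. Sampling faster then cannot bring other passages closer than the continuous path itself, whose distance from a typical point is of order $T^{-1/(d-2)}$. This suggests the length scale
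$$r_N=\max\big\{N^{-1/d},\,T^{-1/(d-2)}\big\}.$$
The first term is the larger one exactly when $\lambda\ge1$.

\section{Main results: the estimator \eqref{EQ:KL} across sampling rates}
\label{SEC:Results}
With $\zeta$ the Riemann zeta function, let
$$K=\frac{\zeta(d/2)}{\sqrt{\det(2\pi a)}},\qquad
A=-\frac{\Gamma(k+2/d)}{d(d+2)\Gamma(k)\nu_d^{2/d}}\int\frac{\|\nabla f\|^2}{f^{1+2/d}}.$$
The constant $A$ is the smoothing bias familiar from independent data \cite{BSY}.

\begin{theorem}
\label{THM:Weak}
If $\lambda\to\infty$, then
$$E\Big|\hat H^\pm-H_N^*-AN^{-2/d}\mp\frac K\lambda\Big|=o\big(T^{-1/2}+N^{-2/d}+\lambda^{-1}\big).$$
In dimensions $d\le2$, $E|\hat H^\pm-H_N^*|=o(T^{-1/2})$ at all sampling rates allowed by (A2).
\end{theorem}

The bias due to dependence therefore has the same size with and without the window. Neither a wider window in (A3) nor a larger fixed $k$ reduces it. The average of $\hat H^-$ and $\hat H^+$ cancels it to first order.

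\begin{corollary}
\label{COR:CLT}
Suppose $\lambda\to\infty$ and $f$ is not constant. Let $\Sigma=2\int_0^\infty\Cov\big(\log f(X(0)),\log f(X(t))\big)dt$. Then $\sqrt T(\hat H^--H)$ converges in law to $\mc N(0,\Sigma)$ if and only if
$$N/T^{d/4}\to\infty\qquad\text{and}\qquad N/T^{(d-1)/(d-2)}\to0.$$
Such sampling rates exist if and only if $d\le5$.
\end{corollary}

Here $\Sigma$ is the asymptotic variance of the oracle. Moderate oversampling is thus beneficial. For independent data, fixed $k$ inflates the variance, and the bias is typically negligible only when $d\le3$ \cite{DF,BSY}.

To describe the transition, define counts $M^\pm_{u,s}$ by
$$E(1-z)^{M^+_{u,s}}=e^{-u\cp_z(s)},\qquad M^-_{u,s}=M^+_{u,s}+\#\{j\ne0:\|S_j\|\le s\},$$
with independent summands. The variable $M^+_{u,s}$ counts the points that a random interlacement with $u$ points per unit volume places in a ball of radius $s$. We use only its generating function. Set
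$$\beta^\pm(\lambda)=d\int f(x)\int_0^\infty\Big[P\big(M^\pm_{\lambda f(x),s}<k\big)-Q\big(\lambda f(x)\nu_ds^d\big)\Big]\frac{ds}s\,dx.$$

\begin{theorem}
\label{THM:Critical}
If $\lambda\to\lambda_0\in(0,\infty)$, then $\hat H^\pm\to H+\beta^\pm(\lambda_0)$ in $L^1$. For $k=1$, $\beta^-(\lambda_0)<0<\beta^+(\lambda_0)$.
\end{theorem}

\begin{theorem}
\label{THM:Deep}
Let $\varrho$ be the $k$th smallest of the numbers $\|S_j\|$, $j\neq0$. If $\lambda\to0$, then in $L^1$
\begin{align*}
\hat H^--\log\lambda&\to d\,E\log\varrho+\log\nu_d-\Psi(k),\\
\hat H^++\frac2{d-2}\log\lambda&\to\frac d{d-2}\big(H+\Psi(1)-\log\mc C\big)+\log\nu_d-\Psi(k).
\end{align*}
\end{theorem}

The first limit does not involve $f$ at all. The second exaggerates differences of entropy by the factor $d/(d-2)$. Passing to subsequences in Theorems \ref{THM:Weak}--\ref{THM:Deep} shows that, for $k=1$, \emph{each of the two estimators is consistent if and only if $\lambda\to\infty$}.

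The transition disappears if the window is kept and volume is replaced by capacity. With $\rho_i$ the windowed distance for $k=1$, define
$$\hat H^{\cp}=\frac1N\sum_{i=1}^N\log\big(Nc_\Delta(\rho_i)\big)-\Psi(1).$$
This estimator uses $\Delta$ and the noise covariance $a$, which we take as known. It does not use the drift.

\begin{theorem}
\label{THM:Cap}
At all sampling rates allowed by (A2),
$$E\big|\hat H^{\cp}-H\big|\le T^{o(1)}\big(T^{-1/2}+N^{-2/d}+T^{-2/(d-2)}\big).$$
\end{theorem}

For $d\ge6$ and nonconstant $f$, the best choice of $N$ in Theorem \ref{THM:Weak} leaves $\hat H^-$ with an error of order $T^{-2d/(d^2-2d+4)}$. When $\lambda\le1$, $\hat H^{\cp}$ attains the strictly better exponent $2/(d-2)$.

\subsection{Integral formulation of the bias}
A Gamma variable of shape $k$ and rate one has survival function $Q$ and mean logarithm $\Psi(k)$. Hence, as in \cite{DF,YD},
\begin{equation}
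\label{EQ:Bias}
E\hat H^\pm-H=\frac dN\sum_{i=1}^N\int f(x)\int_0^\infty\Big[P\big(M_i(r)<k\mid X_i=x\big)-Q\big(N\nu_dr^df(x)\big)\Big]\frac{dr}r\,dx.
\end{equation}
Put
$$L=\log^2T,\qquad R=\frac{2Lr_N}{(\min f)^{1/d}},\qquad q(r)=\frac{r^d}{\max(\Delta,r^2)}.$$
We call $r_N/T\le r\le R$ the interior range. The function $q$ will be the order of the probability of meeting a ball of radius $r$ in unit time. Since $Tq(r)=\min(Nr^d,Tr^{d-2})$,
\begin{equation}
\label{EQ:Scale}
Tq(sr_N)\text{ lies between }s^{d-2}\text{ and }s^d,\qquad q(R)=T^{-1+o(1)}.
\end{equation}

\subsection{Bounds on interior terms}
\label{SEC:Interior}
Fix a ball $B=B(x,r)$ with $r<1/2$. Let $V(t)$ be the number of $j$ with $0<j\Delta\le t$ and $X_j\in B$. Define
$$Z_n=E(1-z)^{V(n\Delta)},\qquad \kappa_t=E\big[z\ind_B(X_0)(1-z)^{V(t)}\big],\qquad\kappa=\kappa_1.$$
Stationarity gives
\begin{equation}
\label{EQ:Telescope}
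Z_n-Z_{n+1}=\kappa_{n\Delta}.
\end{equation}
For $z\in[0,1]$, $\kappa_t$ is nonincreasing in $t$.

\begin{lemma}
\label{LEM:Visits}
Let $r^2\le t\le1$.
\begin{itemize}
\item[(a)] $E[V(1)\mid\xi(0)]\le C\min(Nr^d/\lambda,\ r^2/\Delta)$.
\item[(b)] Given $\xi(0)$, the observations at times in $[t/2,1]$ meet $B$ with probability at most $Cq(r)t^{1-d/2}$.
\item[(c)] If $n\Delta\ge r^2/2$, then $n$ consecutive observations meet $B$ with probability at most $Cn\Delta q(r)$. This also holds given $\xi(0)$ if they are all made after time $1/4$.
\item[(d)] For $z\in[0,1]$, $\kappa_{t/2}\le C\Delta q(r)$ and $0\le\kappa_t-\kappa\le C\Delta q(r)^2t^{1-d/2}$.
\item[(e)] For some $z\in(0,1/2]$ depending on $r$ and $\Delta$, $\kappa\ge c\Delta q(r)$.
\end{itemize}
\end{lemma}

The next lemma replaces the Poisson approximation. It holds in every regime, and its error is smaller than $T^{-1/2}$.

\begin{lemma}
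\label{LEM:Local}
Let $r\le R$, and suppose $z\in[0,1]$ or $|1-z|\le1/2$. Uniformly,
$$E\big[(1-z)^{M_i(r)}\mid X_i=x\big]=Ge^{-N\kappa}+O(T^{-3/5}).$$
With the window, $G=1$. Without it, $G=E[(1-z)^{V'}\mid X_i=x]$, where $V'$ counts the observations in $B$ with $0<|j-i|\Delta\le1$.
\end{lemma}

\begin{lemma}
\label{LEM:Cap}
For all $r,s>0$ we have $c\Delta q(r)\le c_\Delta(r)\le C\Delta q(r)$ and
\begin{equation}
\label{EQ:Closest}
\cp(s)=\int_{\|y\|\le s}P\big(\|y+S_j\|>\|y\|\text{ for all }j\ne0\big)\,dy.
\end{equation}
For $z=1$ and $r$ in the interior range, $|N\kappa-Nf(x)c_\Delta(r)|\le T^{o(1)}(r_N^2+T^{-1})$.
\end{lemma}

\subsection{Bounds on tail terms and fluctuations}
\label{SEC:Tail}
In the next two lemmas we assume either that the window is used or that $\lambda$ is bounded away from zero.

\begin{lemma}
\label{LEM:Tail}
For $s\ge1$, $P(\rho_i>sr_N\mid X_i)\le Ce^{-cs}+CT^{-3/5}$. For $s\le1$, $P(\rho_i\le sr_N\mid X_i)\le Cs$.
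\end{lemma}

The torus is bounded and $\log(1/r_N)=O(\log T)$. Lemma \ref{LEM:Tail} therefore makes $\log(\rho_i/r_N)$ uniformly integrable. It also shows that, when $\lambda$ is bounded away from zero, radii outside the interior range contribute $O(T^{-3/5}\log T)$ to \eqref{EQ:Bias}.

\begin{lemma}
\label{LEM:Var}
Let $h(r)=r^d$ or $h=c_\Delta$, and let $\Phi=N^{-1}\sum_i\log\big(f(X_i)h(\rho_i)\big)$.
\begin{itemize}
\item[(a)] $E|\Phi-E\Phi|\le T^{-1/2+o(1)}$.
\item[(b)] If $h(r)=r^d$ and $\lambda\ge T^{1/4}$, then $E|\Phi-E\Phi|=o(T^{-1/2})$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{THM:Weak} and Corollary \ref{COR:CLT}}
\begin{proof}[Proof of Theorem \ref{THM:Weak}]
Up to a constant, $\hat H^\pm-H_N^*$ is the variable $\Phi$ of Lemma \ref{LEM:Var}. Its fluctuation is $o(T^{-1/2})$ if $\lambda\ge T^{1/4}$, and $o(1/\lambda)$ otherwise. It remains to evaluate \eqref{EQ:Bias} over the interior range. Indices within unit time of either end of the record contribute $O(1/T)$, and we omit them.

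Let $y=N\nu_dr^df(x)$ and $m=N\int_Bf$, so that $d\,dr/r=dy/y$. Taylor's formula gives
$$m=y\Big(1+\frac{r^2\nabla^2f(x)}{2(d+2)f(x)}+O(r^4)\Big),\qquad r^2=\Big(\frac y{N\nu_df(x)}\Big)^{2/d}.$$
Since $-Q'$ is the Gamma density, the contribution of $Q(m)-Q(y)$ to \eqref{EQ:Bias} is
$$-N^{-2/d}\,\frac{\Gamma(k+2/d)}{2(d+2)\Gamma(k)\nu_d^{2/d}}\int\frac{\nabla^2f}{f^{2/d}}+o(N^{-2/d}).$$
After integration by parts this is $(A+o(1))N^{-2/d}$.

Now consider $P(M_i(r)<k\mid X_i=x)-Q(m)$. For an entire function of $z$, let $\mc Q$ denote the sum of its first $k$ Taylor coefficients in the variable $1-z$. By Cauchy's formula, $\mc Q$ is bounded by $2^k$ times the supremum on the circle $|1-z|=1/2$. It sends $e^{-zm}$, $-ze^{-zm}$ and $z^2e^{-zm}$ to $Q(m)$, $Q'(m)$ and $Q''(m)$. By Lemma \ref{LEM:Local},
\begin{equation}
\label{EQ:Difference}
P(M_i(r)<k\mid X_i=x)-Q(m)=\mc Q\big[Ge^{-N\kappa}-e^{-zm}\big]+O(T^{-3/5}).
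\end{equation}

Fix $x$ and $y$, so that $r=o(\sqrt\Delta)$. By \eqref{EQ:F1}, \eqref{EQ:F2} and dominated convergence in $j$, on the event $X_0\in B$,
$$E[V(1)\mid\xi(0)]=(1+o(1))\,\nu_dr^d\sum_{j\ge1}\frac{(j\Delta)^{-d/2}}{\sqrt{\det(2\pi a)}}=\frac{Ky+o(1)}{\lambda f(x)}.$$
By the Markov property and Lemma \ref{LEM:Visits}(a), the second factorial moment is $O(\lambda^{-2})$. The same holds backward in time, and the two directions are independent given $\xi(0)$. Hence
$$N\kappa=zm-\frac{Kz^2y^2}{\lambda f(x)}+o(1/\lambda),\qquad G=1-\frac{2\iota Kzy}{\lambda f(x)}+o(1/\lambda),$$
where $\iota=0$ with the window and $\iota=1$ without it. Consequently
\begin{equation}
\label{EQ:Pointwise}
\lambda\,\mc Q\big[Ge^{-N\kappa}-e^{-zm}\big]\to\frac K{f(x)}\big(y^2Q''(y)+2\iota yQ'(y)\big).
\end{equation}

To integrate this limit we need a dominating function. The inequality $|(1-z)^V-1|\le|z|V$ and Lemma \ref{LEM:Visits}(a) give $|N\kappa-zm|\le Cm^2/\lambda$ and $|G-1|\le Cm/\lambda$. On the circle, $\operatorname{Re}z\ge1/2$. If $m\le c\lambda$ with $c$ small, the first term on the right of \eqref{EQ:Difference} is therefore at most $C\lambda^{-1}(m+m^2)e^{-m/4}$ in modulus. If $m>c\lambda$, we apply Lemma \ref{LEM:Tail} directly to the left side. In both cases \eqref{EQ:Difference} is bounded by
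\begin{equation}
\label{EQ:Dominate}
C\lambda^{-1}y\,e^{-cy^{1/d}}+CT^{-3/5}.
\end{equation}
The last term integrates to $O(T^{-3/5}\log T)$. We have $\int_0^\infty yQ''(y)dy=1$ and $\int_0^\infty Q'(y)dy=-1$, and the torus has unit volume. Integrating \eqref{EQ:Pointwise} against $f(x)\,dx\,dy/y$ thus gives $K(1-2\iota)$, as claimed.

For $d\le2$, redefine $r_N=N^{-1/d}$ and $\lambda=T/\log T$. Then $R^2=o(\Delta)$, and $Tq(r)=Nr^d$ for $r\le R$. For such $r$, \eqref{EQ:F1} and (A2) give $E[V(1)\mid\xi(0)]\le CNr^d/\lambda=o(1)$. This yields Lemma \ref{LEM:Visits}(e) with $z=1/2$. Part (c) is a union bound, and the first inequality in (d) is immediate. Lemmas \ref{LEM:Local}, \ref{LEM:Tail}, \ref{LEM:Var} and the bound \eqref{EQ:Dominate} use nothing else from Lemma \ref{LEM:Visits}. The bias is therefore $O(N^{-2/d}+\lambda^{-1}+T^{-3/5}\log T)=o(T^{-1/2})$, and Lemma \ref{LEM:Var}(b) applies.
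\end{proof}

\begin{proof}[Proof of Corollary \ref{COR:CLT}]
The difference between $\log f(X_j)$ and the average of $\log f(X(t))$ over the preceding sampling interval has mean zero and variance $O(\Delta)$. By \eqref{EQ:F3}, the mean of these differences has variance $O(\Delta/T)$. The central limit theorem for time averages of an ergodic diffusion \cite{Bhattacharya} then gives $\sqrt T(H_N^*-H)\Rightarrow\mc N(0,\Sigma)$.

Both $A$ and $-K$ are negative, so the two biases in Theorem \ref{THM:Weak} cannot cancel. Hence $\hat H^-$ has this same limit exactly when $N^{-2/d}$ and $1/\lambda=N^{d/2-1}T^{-d/2}$ are both $o(T^{-1/2})$. These are the stated conditions. They are compatible exactly when $d^2-6d+4<0$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Critical}}
\begin{proof}
Take $r=s\sqrt\Delta$ with $s$ fixed. Given $\xi(0)$, the finite-dimensional laws of $((X_j-X_0)/\sqrt\Delta)_{j\in\mathbb{Z}}$ converge to those of $S$, since the drift contributes $O(\sqrt\Delta)$. By \eqref{EQ:F1}, the expected number of visits to $B$ with $n<|j|\le1/\Delta$ is at most $Cs^dn^{1-d/2}$. It follows that $N\kappa\to\lambda_0f(x)\cp_z(s)$. Likewise, away from the ends of the record, $V'$ converges in law to $\#\{j\ne0:\|S_j\|\le s\}$.

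By Lemma \ref{LEM:Local}, $P(M_i(r)<k\mid X_i=x)\to P(M^\pm_{\lambda_0f(x),s}<k)$. Lemma \ref{LEM:Tail} permits passage to the limit in \eqref{EQ:Bias}, and Lemma \ref{LEM:Var}(a) gives convergence in $L^1$.

Now let $k=1$ and $u=\lambda_0f(x)$. Write $v=\nu_ds^d$ and $g(v)=\cp(s)$. Then $g(v)<v$, and $g(v)/v\to1$ as $v\to0$. Since $P(M^+_{u,s}=0)=e^{-ug(v)}>e^{-uv}$, we have $\beta^+>0$.

Without the window, $P(M^-_{u,s}=0)=\chi(v)e^{-ug(v)}$, where $\chi(v)=P(\|S_j\|>s\text{ for all }j\ne0)>0$. Rotate coordinates so that $a$ is diagonal. In each time direction, the absolute values of the coordinates of $y+S_j$ are independent Markov chains. Each is stochastically increasing in its starting point, because $|x+\mc N(0,1)|$ is stochastically increasing in $|x|$. Avoiding the ball is therefore at least as likely from its boundary as from its center. By \eqref{EQ:Closest}, $g'\ge\chi$ almost everywhere, and so $\chi(v)/v<g'(v)/g(v)$. Thus
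$$\int_0^\infty\big[\chi(v)e^{-ug(v)}-e^{-uv}\big]\frac{dv}v<\lim_{\epsilon\to0}\int_\epsilon^\infty\Big[e^{-ug(v)}\frac{g'(v)}{g(v)}-\frac{e^{-uv}}v\Big]dv=\lim_{\epsilon\to0}\int_{g(\epsilon)}^\epsilon e^{-uv}\frac{dv}v=0.$$
Integrating over $x$ gives $\beta^-<0$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Deep}}
\begin{proof}
\emph{Without the window.} Let $\rho_i'$ be the $k$th neighbor distance among the observations within unit time of $X_i$. As in the preceding proof, $\rho_i'/\sqrt\Delta$ converges in law to $\varrho$ away from the ends of the record. By \eqref{EQ:F1}, the expected number of these observations in $B(X_i,s\sqrt\Delta)$ is at most $Cs^d$. The expected number of the remaining observations in that ball is at most $C\lambda s^d$. Hence $P(\rho_i\ne\rho_i')\to0$.

The same bounds control the lower tails of $\log(\rho_i/\sqrt\Delta)$ and $\log(\rho'_i/\sqrt\Delta)$. Their upper tails are controlled by the distances to $k$ adjacent observations. Both are thus bounded in $L^2$, and their difference tends to zero in $L^1$. By \eqref{EQ:F3}, the average of $\log(\rho_i'/\sqrt\Delta)$ has variance $O(1/T)$. This proves the first limit.

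\emph{With the window.} Here $r_N=T^{-1/(d-2)}$ and $\Delta/r_N^2=\lambda^{2/(d-2)}\to0$. Fix $s>0$, $z\in(0,1]$ and $\tau>s^2$. Put $r=sr_N$ and $n=\lfloor\tau r_N^2/\Delta\rfloor$.

Rescale space about $x$ by $r_N$ and time by $r_N^2$. On $[0,\tau]$ the path becomes a Brownian path with covariance $a$, up to a uniform error $O(r_N)$, and the mesh of the observation times tends to zero. For almost every starting point, this Brownian path almost surely either enters the open ball or misses the closed ball. In the first case the number of visits tends to infinity, and in the second it is eventually zero. Integrate over the starting point, which contributes only if it lies within $s+1$ plus the maximal displacement of the path. Dominated convergence gives
$$(1-Z_n)/r_N^d\to f(x)\mc W_s(\tau),\qquad(1-Z_{2n})/r_N^d\to f(x)\mc W_s(2\tau).$$
By \eqref{EQ:Telescope} and monotonicity, $(Z_n-Z_{2n})/n\le\kappa_{n\Delta}\le(1-Z_n)/n$. Also $Nr_N^d/n\to1/\tau$. All limit points of $N\kappa_{n\Delta}$ therefore lie between
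$$f(x)\frac{\mc W_s(2\tau)-\mc W_s(\tau)}\tau\qquad\text{and}\qquad f(x)\frac{\mc W_s(\tau)}\tau.$$
For fixed $s$, Lemma \ref{LEM:Visits}(d) gives $N(\kappa_{n\Delta}-\kappa)=O(\tau^{1-d/2})$. Letting $\tau\to\infty$ and using \eqref{EQ:Spitzer}, we obtain $N\kappa\to f(x)\mc Cs^{d-2}$.

The limit is the same for $z=1$ and $z=1/2$. By Lemma \ref{LEM:Local}, the probability that $0<M_i(r)<k$ therefore tends to zero, and $f(X_i)\mc C(\rho_i/r_N)^{d-2}$ converges in law to a standard exponential variable. Uniform integrability gives
$$(d-2)E\log(\rho_i/r_N)\to H+\Psi(1)-\log\mc C.$$
Since $Nr_N^d=\lambda^{-2/(d-2)}$, Lemma \ref{LEM:Var}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Cap}}
\begin{proof}
By \eqref{EQ:Closest}, $c_\Delta$ is continuous and strictly increasing. Let $Y=Nf(X_i)c_\Delta(\rho_i)$ and $y=Nf(x)c_\Delta(r)$. For $r$ in the interior range, Lemmas \ref{LEM:Local} and \ref{LEM:Cap} give
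$$\big|P(Y>y\mid X_i=x)-e^{-y}\big|\le CT^{-3/5}+T^{o(1)}r_N^2.$$
By \eqref{EQ:Scale}, these values of $y$ cover $[C/T,cL]$ and form an interval of logarithmic length $O(\log T)$. Lemma \ref{LEM:Cap} also gives
\begin{equation}
\label{EQ:LogLip}
|\log c_\Delta(r)-\log c_\Delta(r')|\le C\big(1+|\log(r/r')|\big),
\end{equation}
so Lemma \ref{LEM:Tail} controls the other values of $y$. Integrating against $dy/y$, we find
$$|E\log Y-\Psi(1)|\le T^{o(1)}\big(T^{-3/5}+r_N^2\big).$$
This bounds the mean of $\hat H^{\cp}-H_N^*$, and Lemma \ref{LEM:Var}(a) bounds its fluctuation. Finally, $\Var H_N^*=O(1/T)$ by \eqref{EQ:F3}.
\end{proof}

\section{Example: Coupled Phase Oscillators}
\label{SEC:Example}
Consider three noisy phases with arbitrary, possibly asymmetric, couplings:
$$d\xi^{(l)}=\Big(\omega_l+\sum_{l'}\gamma_{ll'}\sin2\pi\big(\xi^{(l')}-\xi^{(l)}\big)\Big)dt+\sigma_0\,dW^{(l)},\qquad l=1,2,3.$$
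Let $I$ be the mutual information between the first phase and the other two. Let $\hat I^\pm$ and $I_N^*$ be obtained by inserting $\hat H^\pm$ and $H_N^*$ in \eqref{EQ:MI}.

By the last part of Theorem \ref{THM:Weak}, the two marginal estimates differ from their oracles by $o_P(T^{-1/2})$. For the joint entropy, $\lambda=(T^3/N)^{1/2}$ and $K=\zeta(3/2)(2\pi\sigma_0^2)^{-3/2}\approx0.166\,\sigma_0^{-3}$. Theorems \ref{THM:Weak}--\ref{THM:Deep} give the following table.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Sample size & $\hat I^-$ (no window) & $\hat I^+$ (Theiler window)\\ \hline
$N\ll T^2$ & $I_N^*+o_P(T^{-1/2})$ & $I_N^*+o_P(T^{-1/2})$\\
$T^2\ll N\ll T^3$ & $I+(K+o_P(1))\sqrt{N/T^3}$ & $I-(K+o_P(1))\sqrt{N/T^3}$\\
$N\sim T^3/\lambda_0^2$ & $I-\beta^-(\lambda_0)+o_P(1)$ & $I-\beta^+(\lambda_0)+o_P(1)$\\
$N\gg T^3$ & $\frac12\log(N/T^3)+O_P(1)$ & $-\log(N/T^3)+O_P(1)$
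\end{tabular}
\end{center}

The table applies in particular to uncoupled oscillators, for which $I=0$. Fast sampling then produces arbitrarily strong apparent dependence, and the window turns it into an arbitrarily negative estimate.

Our theorems do not cover delay vectors, unbounded state spaces, or the variant of \eqref{EQ:MI} proposed in \cite{KSG}. The signs in Theorem \ref{THM:Critical} are proved only for $k=1$.

\appendix
\section{Proofs of Lemmas}
\subsection{Proofs for Section \ref{SEC:Interior}}

\begin{proof} (Lemma \ref{LEM:Visits})
Given $\xi(0)$, \eqref{EQ:F1} bounds the probability of $X_j\in B$ by $\min(1,Cr^d(j\Delta)^{-d/2})$ when $j\Delta\le1$. Summing over $j$ gives (a), since $\Delta^{-d/2}=N/\lambda$.

During $[t,t+r^2]$ the path moves by at most
\begin{equation}
\label{EQ:Move}
Cr^2+C\sup_{0\le s\le r^2}\|W(t+s)-W(t)\|.
\end{equation}
This variable is independent of the path up to time $t$, and each of its $L^p$ norms is $O(r)$. The path thus meets $B$ during that interval with probability at most $Cr^d\max(1,t^{-d/2})$ given $\xi(0)$, and at most $Cr^d$ unconditionally. Parts (b) and (c) follow by summing over observations when $r^2\le\Delta$, and over such intervals when $r^2>\Delta$.

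For (d), let $n=\lfloor t/(2\Delta)\rfloor$. By \eqref{EQ:Telescope}, monotonicity and (c),
$$\kappa_{t/2}\le\frac{1-Z_{n+1}}{n+1}\le C\Delta q(r).$$
The integrands defining $\kappa_t$ and $\kappa$ differ only if $B$ is visited at an observation time in $(t,1]$. The Markov property at time $n\Delta$ and (b) therefore give $\kappa_t-\kappa\le C\kappa_{t/2}\,q(r)t^{1-d/2}$.

For (e), take $z=c_0/(1+r^2/\Delta)$ with $c_0$ small. By (a), the conditional mean of $(1-z)^{V(1)}\ge1-zV(1)$ is at least $1/2$. Hence $\kappa\ge czr^d\ge c\Delta q(r)$.
\end{proof}

\begin{proof} (Lemma \ref{LEM:Local})
Write $q=q(R)=T^{-1+o(1)}$ and $\ell=\lceil L/\Delta\rceil$. We first show that
\begin{equation}
\label{EQ:Stationary}
|Z_N-e^{-N\kappa}|\le T^{-1+o(1)}.
\end{equation}
The variable $\omega=|z|\ind_B(X_0)|1-z|^{V(1/2)}$ has mean at most $C\Delta q$. For $z\in[0,1]$ this is Lemma \ref{LEM:Visits}(d). For $|1-z|\le1/2$, $\omega$ is at most three times its value at $z=1/2$. In particular $|\kappa|\le C\Delta q$.

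Let $n\ge\ell$. In the expectation defining $\kappa_{n\Delta}$, discard the visits at times in $(1,\ell\Delta]$. By the Markov property at time $1/2$ and Lemma \ref{LEM:Visits}(c), the error is $O(Lq\,E\omega)$. By \eqref{EQ:F3}, the factor arising from the later visits has conditional mean $Z_{n-\ell}+O(e^{-cL})$ given the path up to time $1$. Also $Z_{n-\ell}=Z_n+O(Lq)$ by Lemma \ref{LEM:Visits}(c). Thus \eqref{EQ:Telescope} becomes
$$Z_{n+1}=(1-\kappa)Z_n+O(\Delta Lq^2),\qquad Z_\ell=1+O(Lq).$$
The errors sum to at most $T^{-1+o(1)}$. If $|1-\kappa|>1$, dividing by powers of $1-\kappa$ shows that $Z_N(1-\kappa)^{\ell-N}=1+o(1)$. Since $|Z_N|\le1$, we conclude that in all cases $|1-\kappa|^j\le2$ for $0\le j\le N-\ell$. Iteration now gives $|Z_N-(1-\kappa)^{N-\ell}|\le T^{-1+o(1)}$. Because $\ell|\kappa|+N|\kappa|^2\le T^{-1+o(1)}$, this proves \eqref{EQ:Stationary}.

Now condition on $\xi$ within unit time of $i\Delta$. By Lemma \ref{LEM:Visits}(c), after averaging given $X_i=x$, the observations with $1<|j-i|\Delta\le T^{1/3}$ meet $B$ with probability $O(T^{1/3}q)$. By \eqref{EQ:F3} in both time directions, those with $|j-i|\Delta>T^{1/3}$ may be replaced by the corresponding observations of an independent stationary copy. The cost in total variation is $O(e^{-cT^{1/3}})$. The remaining observations of that copy meet $B$ with probability $O(T^{1/3}q)$, so they may be added.

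Up to an error $T^{-2/3+o(1)}$, then, $M_i(r)$ is the number of visits made by an independent record of length $N$, plus $V'$ if there is no window. The lemma follows from \eqref{EQ:Stationary}.
\end{proof}

\begin{proof} (Lemma \ref{LEM:Cap})
Define $\kappa^0_t$ in the same way as $\kappa_t$, but for the walk $y+\sqrt\Delta S_j$ in $\mathbb{R}^d$, with $y$ integrated against Lebesgue measure. Its transition density is at most $Ct^{-d/2}$ for all $t$. The proof of Lemma \ref{LEM:Visits} therefore applies for all $r>0$, with the horizon $1$ replaced by $\infty$. By telescoping,
$$\kappa^0_\infty=\lim_{n\to\infty}\frac1n\int E\big[1-(1-z)^{V(n\Delta)}\big]dy.$$
This is nondecreasing in $z\in[0,1]$ and equals $c_\Delta(r)$ at $z=1$. Parts (d) and (e) give the two bounds on $c_\Delta$.

The measure on two-sided paths $(y+S_j)_{j\in\mathbb{Z}}$, with $y$ distributed according to Lebesgue measure, is invariant under time shifts. By transience, almost every path that meets the ball has exactly one last visit to it and exactly one time closest to the origin. Split according to the difference of these two times, and shift. The paths whose last visit is at time $0$ then have the same measure as those that meet the ball and are closest at time $0$. This is \eqref{EQ:Closest}.

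For the last assertion, let $z=1$ and $r^2\le t\le1$. Write $\xi(0)=(y,y')$, where $y\in B$ and $y'$ is hidden. By Girsanov's theorem, the law of $\xi$ on $[0,t]$ has a density $\Lambda_t$ with respect to that of $\xi(0)+\sigma W$. With $\theta=\sigma^{-1}b(x,y')$, Taylor's formula and the Burkholder-Davis-Gundy inequality give
$$\bar f(y,y')\Lambda_t=\bar f(x,y')\big(1+\theta\cdot W(t)\big)+\nabla_y\bar f(x,y')\cdot(y-x)+\mc R,$$
where $\|\mc R\|_{L^p}\le C_pt$ for every $p<\infty$.

Let $\mc E\subset\{X_0\in B\}$ be an event determined by which observations up to time $t$ lie in $B$. Let $|\mc E|$ be its measure for the driftless path with Lebesgue starting point. The reflection $(y,W)\mapsto(2x-y,-W)$ preserves $\mc E$ and reverses the sign of both linear terms. H\"older's inequality thus yields
\begin{equation}
\label{EQ:Reflect}
\big|P(\mc E)-f(x)|\mc E|\big|\le C_p\,t\,|\mc E|^{1-1/p}.
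\end{equation}

Put $t_l=2^lr^2$, and let $t_*$ be the largest $t_l\le L^{-2}$. Up to time $t_*$, the driftless path moves a distance $1/4$ only with probability $O(e^{-cL^2})$. We may therefore compute $|\mc E|$ in $\mathbb{R}^d$ with negligible error.

Apply \eqref{EQ:Reflect} to the event of no return by time $t_0$, and to the events of a first return in $(t_{l-1},t_l]$ for $t_l\le t_*$. By Lemma \ref{LEM:Visits}(d) for the walk, their measures are at most $C\Delta q(r)$ and $C\Delta q(r)^2t_l^{1-d/2}$ respectively. These bounds exceed a fixed negative power of $T$, so for large $p$ the exponent $1-1/p$ costs an arbitrarily small power of $T$. Part (d) also bounds $\kappa_{t_*}-\kappa$ and $\kappa^0_{t_*}-\kappa^0_\infty$ by $T^{o(1)}\Delta q(r)^2$. Altogether,
$$|\kappa-f(x)c_\Delta(r)|\le T^{o(1)}\Delta q(r)\Big(r^2+q(r)+q(r)\sum_{t_l\le t_*}t_l^{2-d/2}\Big)\le T^{o(1)}\Delta q(r)\big(r^2+q(r)\big).$$
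The last step uses $q(r)r^{4-d}\le r^2$. Multiply by $N$ and apply \eqref{EQ:Scale}.
\end{proof}

\subsection{Proofs for Section \ref{SEC:Tail}}

\begin{proof} (Lemma \ref{LEM:Tail})
Let $r=sr_N$ with $s\ge1$, and suppose first that $r\le R$. Take $z$ from Lemma \ref{LEM:Visits}(e). By Lemma \ref{LEM:Local},
$$P(M_i(r)<k\mid X_i)\le2^kE\big[(1-z)^{M_i(r)}\mid X_i\big]\le2^ke^{-cTq(r)}+CT^{-3/5},$$
and $Tq(r)\ge s$. At $r=R$ the first term is smaller than the second, so larger radii are covered by monotonicity.

Now let $s\le1$. By Lemma \ref{LEM:Visits}(c), the observations more than unit time from $X_i$ meet $B(X_i,r)$ with probability at most $CTq(r)\le Cs$. The others matter only without the window. By Lemma \ref{LEM:Visits}(a) they contribute at most $CNr^d/\lambda$, which is at most $Cs$ when $\lambda$ is bounded away from zero.
\end{proof}

\begin{proof} (Lemma \ref{LEM:Var})
Let $\bar\rho_i$ be the value nearest to $\rho_i$ for which $f(X_i)^{1/d}\bar\rho_i/r_N\in[1/T,L]$. Set
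$$\eta_i=\log\frac{f(X_i)h(\bar\rho_i)}{h(r_N)},\qquad F=\sum_{i=1}^N\eta_i.$$
By Lemma \ref{LEM:Tail} and \eqref{EQ:LogLip}, $\Phi-\log h(r_N)$ differs from $F/N$ by $O(T^{-3/5}\log T)$ in $L^1$. It thus suffices to bound $\Var F$. Note that $|\eta_i|\le C\log T$, and that $\eta_i$ is determined by the observations in $B(X_i,R/2)$ and their times.

Let $\mc F_0$ be trivial, and let $\mc F_n$ be generated by $\xi$ on $[0,nL]$, for $1\le n\le\lceil T/L\rceil$. Let $J_n$ be the set of indices with times in $((n-1)L,(n+1)L]$. Let $F_n$ be the sum $F$ recomputed after deleting the observations in $J_n$. By \eqref{EQ:F3},
$$E[F_n\mid\mc F_n]-E[F_n\mid\mc F_{n-1}]=O(Ne^{-cL}\log T).$$
Orthogonality of martingale differences therefore gives, for any constants $e_n$,
\begin{equation}
\label{EQ:Martingale}
\Var F\le2\sum_nE(F-F_n-e_n)^2+o(1).
\end{equation}

(a) Let $\mc S$ be the union of the balls $B(X_j,R)$ for $j\in J_n$, and let $|\mc S|$ be its volume. Sum over observations if $R^2\le\Delta$. Otherwise sum over time intervals of length $R^2$, using \eqref{EQ:Move}. In either case $|\mc S|$ has $L^2$ norm at most $CLq(R)=T^{-1+o(1)}$.

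Deleting $J_n$ affects only the $O(L/\Delta)$ indices within unit time of $J_n$ and the other indices with $X_i\in\mc S$. Condition on $\xi$ during $J_n$, and treat pairs of indices less than and more than unit time apart separately. By \eqref{EQ:F3}, the number of indices of the second kind has second moment at most $CN|\mc S|/\Delta+C(N|\mc S|)^2$. Hence $E(F-F_n)^2\le T^{o(1)}\Delta^{-2}$. With $e_n=0$, \eqref{EQ:Martingale} gives $\Var(F/N)\le T^{-1+o(1)}$.

(b) Now $r_N=N^{-1/d}$ and $NR^d=T^{o(1)}$. Restore the observations in $J_n$ one at a time, and let $D_j$ be the change caused by $X_j$. Then $F-F_n=\sum_{j\in J_n}D_j$. The variable $D_j$ is determined by the observations in $B(X_j,R)$, and is bounded by $C\log T$ times their number. By \eqref{EQ:F1} and the Markov property, $\|D_j\|_{L^4}\le T^{o(1)}$.

Fix distinct $j,j'\in J_n$. We couple the configurations around $X_j$ and $X_{j'}$ to independent Poisson processes in three steps.

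First, by \eqref{EQ:F1}, outside an event of probability at most
$$CR^d\big(N/\lambda+T^{1/3}/\Delta\big)\le T^{-1/4+o(1)},$$
no other observation within time $T^{1/3}$ of $J_n$ lies within distance $2R$ of $X_j$, and the same is true of $X_{j'}$. In particular the two balls of radius $R$ are disjoint. Call their union $\mc U$. By \eqref{EQ:F3}, the remaining observations may be treated as independent of $(X_j,X_{j'})$.

Second, cut the remaining times into stretches of length at most $\sqrt T$, separated by $O(\sqrt T)$ gaps of length $L$. The gaps meet $\mc U$ with probability at most $T^{-1/2+o(1)}$. By \eqref{EQ:F3}, the stretches may be treated as independent. The expected number of pairs of visits to $\mc U$ at most $\sqrt T$ apart in time is bounded by
$$CNR^{2d}\big(N/\lambda+\sqrt T/\Delta\big)\le T^{-1/4+o(1)}.$$
A point process with mean number of points $m_1$ and mean number of pairs $m_2$ is within $C(m_1^2+m_2)$ in total variation of the Poisson process with the same mean measure. This follows by comparing the events of zero, one and several points. Apply it to each stretch and superpose.

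Third, replace the resulting intensity by the constants $Nf(X_j)$ and $Nf(X_{j'})$ on the two balls. This costs at most $T^{o(1)}(R+T^{-1/2})$ in total variation.

Outside an event of probability $O(T^{-c})$, the two configurations are thus independent homogeneous Poisson processes. Moreover, no two observations in the same ball are then within time $w$ of each other, so the window plays no part.

Replacing $f(X_i)$ by $f(X_j)$ changes each term of $D_j$ by $O(R)$. After this replacement, $D_j$ is a fixed function of the configuration dilated about $X_j$ by $(Nf(X_j))^{1/d}$. It depends only on the dilated points within distance $2L$, and these form a Poisson process of unit intensity. Its law under the coupling therefore depends on neither $j$ nor $X_j$. Call its mean $\bar D$. By independence, and by the fourth moment bound on the exceptional event,
$$E(D_j-\bar D)(D_{j'}-\bar D)=O(T^{-c}).$$
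Take $e_n=|J_n|\bar D$. Since $|J_n|\le CL/\Delta$, and $\Delta\le T^{-\delta}$ by (A2),
$$E(F-F_n-e_n)^2\le|J_n|T^{o(1)}+C|J_n|^2T^{-c}\le C\Delta^{-2}T^{-c'}$$
for some $c'>0$. Then \eqref{EQ:Martingale} gives $\Var(F/N)=o(1/T)$.
\end{proof}

\end{document}
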